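\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\lcal}{\mathcal{L}}
\newcommand{\fcal}{\mathcal{F}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\scal}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NAGL}{\mathrm{NAGL}}
\newcommand{\CSP}{\textup{Max-CSP}}
\DeclareMathOperator{\sgn}{sgn}

\title{An Approximability Dichotomy for Graph Labeling\\ with Exposure Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Neighborhood-Aware Graph Labeling (NAGL) problem asks for a vertex labeling that
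maximizes a sum of local rewards. It is the optimization step in bandits with network
interference. Shahverdikondori, Elahi, Thiran and Kiyavash asked which exposure mappings
make it approximable on general graphs. For nonnegative rewards and a fixed number $L$ of
labels, we answer in terms of the \emph{overlap} $\mu$, the largest probability that a
mixture of i.i.d.\ labelings can guarantee to every exposure level. Sampling such
labelings gives ratio $(1-\varepsilon)\mu$.

When rewards depend only on the labels of neighbors, we prove that for \emph{every} set of
exposure mappings it is NP-hard to beat $O(L^2\mu\log(2/\mu))$. Equivalently, for every
finite or infinite constraint language over a fixed domain, biased random assignments are
an optimal Max-CSP algorithm up to a factor $O(\log(2/\mu))$. The logarithm is necessary
in general, but it disappears for every family of anonymous real-valued rewards. When a
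vertex also reads its own label, we prove hardness polynomial in $\mu$ in two settings:
(i) arbitrary mappings, if a reward may ignore some neighbors; and (ii) monotone mappings
with binary labels, on full closed neighborhoods. In each of these settings, unless
$\mathsf{NP}\subseteq\mathsf{BPP}$, a constant-factor approximation exists if and only if
$\mu>0$. The hardness results use the recently announced proof of the Unique Games
Conjecture.
\end{abstract}

\section{Introduction}

An optimization problem with local interactions can be tractable because of the structure
of its graph or because of the form of its local terms. In decision-making on social and
contact networks, the graph is given and seldom has useful structure. Models of network
interference therefore restrict the local terms. The standard restriction is an
\emph{exposure mapping}: the outcome of a unit is an arbitrary function of a prescribed
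summary of the treatments around it, such as the number of treated neighbors
\cite{HH08,Man13,AS17}.

In this work, we study how the choice of summary affects the Neighborhood-Aware Graph
Labeling (NAGL) problem of Shahverdikondori, Elahi, Thiran and Kiyavash \cite{SETK26}. In
NAGL, every vertex $v$ of a graph receives one of $L$ labels and earns a reward $f_v$
determined by the labels on its closed neighborhood, and the total reward is to be
maximized. Bandit algorithms under interference call this problem as an oracle
\cite{AAMW24,JSK25}. The authors of \cite{SETK26} showed that unrestricted rewards admit
no $n^{1-\varepsilon}$-approximation unless $\mathsf P=\mathsf{NP}$, and they gave
algorithms for restricted graphs. They left open which reward families, and in particular
which exposure mappings, can be approximated on general graphs.

There is an obvious algorithm. Draw a distribution $p$ on the labels from a fixed design,
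and label all vertices independently according to $p$. If every exposure level has
probability at least $\mu$, this achieves ratio $\mu$. We call the best such $\mu$ the
\emph{overlap}, since positivity of exposure probabilities is the overlap condition of
causal inference. The algorithm looks at neither the graph nor the individual rewards.
Our main result is that it is nevertheless close to optimal, whatever the exposure mapping.

When rewards depend only on neighbors, the problem is the maximum constraint satisfaction
problem (Max-CSP) whose language consists of the level sets of the mappings. This language
is usually infinite, has unbounded arity, and is not closed under negating variables.
Raghavendra's theorem \cite{Rag08} identifies the optimal ratio of a finite language with
an integrality gap, but does not say how large that gap is. We bound it for all languages
at once. The difficulty is that different levels may be reachable only under very
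different distributions $p$. We show that each level can be given probability
$\Omega(1/(L^2\log(2/\mu)))$ by a distribution whose pairwise marginals depend on neither
the level nor $p$. A semidefinite program then credits all levels simultaneously, whereas
a labeling of the complete instance must commit to a single $p$.

Related work is discussed further in Appendix~\ref{app:related}, and three routine proofs
are deferred to Appendix~\ref{app:proofs}.

\medskip\noindent\textbf{Contributions.}
Rewards are nonnegative, $L$ is fixed, and vertices of any degree may have zero reward.
Our hardness statements rely on the Unique Games Theorem announced in \cite{OAI26}.
Without that preprint, they hold under the Unique Games Conjecture \cite{Kho02}.
\begin{itemize}
\item For rewards that depend only on the labels of neighbors, and for every set of
exposure mappings, ratio $(1-\varepsilon)\mu$ is achievable and it is NP-hard to beat
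$250L^2\mu(1+\ln(2/\mu))$ (Theorems~\ref{thm:main} and~\ref{thm:alg}). The same holds for
Max-CSP over every constraint language. The logarithm cannot be removed.
\item In the same model, for every family of \emph{anonymous} real-valued rewards, it is
NP-hard to beat $500L^2\mu$ (Theorem~\ref{thm:anon}). This determines the optimal ratio of
each such family up to a constant. For example, it is $\Theta(d^{1-L})$ for arbitrary
functions of the label histogram of at most $d$ neighbors.
\item If a reward reads the vertex's own label together with a subset of its neighbors,
then for every set of exposure mappings it is NP-hard to beat
$O(L^{5/2}\sqrt{\mu}\log(2/\mu))$ (Theorem~\ref{thm:rooted}).
\item If labels are binary and a reward reads the vertex's own label together with a
monotone summary of \emph{all} its neighbors, then it is NP-hard to beat $C\mu^{\gamma}$
for absolute constants $C,\gamma>0$ (Theorem~\ref{thm:closed}).
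\end{itemize}
In all four settings, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, a constant-factor
approximation exists exactly when $\mu>0$.

\section{Preliminaries and problem setup}

Fix a label set $\lcal$ of size $L\ge2$. Let $\scal\subseteq\R^{\lcal}$ be the simplex of
distributions on $\lcal$, and let $\one_a\in\scal$ be the point mass at $a$. We write
$\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. In an
undirected graph $G=(V,E)$ with $n$ vertices, $N(v)$ and $N[v]$ are the open and closed
neighborhoods of $v$.

A \emph{reward family} $\fcal$ is a nonempty, possibly infinite set of functions
$f:\lcal^k\to[0,1]\cap\mathbb Q$, each with maximum $1$. The arity $k\ge1$ may depend on
$f$. A \emph{predicate} is a function with values in $\{0,1\}$. A function is
\emph{anonymous} if it is invariant under all permutations of its arguments that fix the
first one. In particular, symmetric functions are anonymous.

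\begin{definition}[NAGL over a reward family]
In an instance of $\NAGL(\fcal)$, each vertex $v$ either has reward $f_v\equiv0$, or has
an ordered list $D(v)$ of distinct vertices of $N[v]$ and a reward $f_v(x_{D(v)})$ that is
a finite nonnegative combination of members of $\fcal$ of arity $|D(v)|$. The goal is to
maximize $F(x)=\sum_v f_v(x_{D(v)})$ over $x\in\lcal^V$. The instance is
\begin{itemize}
\item \emph{open} if every list $D(v)$ enumerates $N(v)$;
\item \emph{rooted} if every list $D(v)$ starts with $v$;
\item \emph{closed} if every list $D(v)$ starts with $v$ and enumerates $N[v]$.
\end{itemize}
\end{definition}

Rooted instances describe directed interference. As in \cite{SETK26}, rewards are given by
evaluation oracles. Each of our reductions uses only finitely many members of $\fcal$, so
hardness also holds for explicit tables. An algorithm has \emph{ratio} $\alpha$ if it
returns a labeling of value at least $\alpha\cdot\OPT$. A problem is \emph{NP-hard beyond
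$\beta$} if achieving ratio $\alpha$ is NP-hard for every constant $\alpha$ with
$\beta<\alpha\le1$.

\begin{definition}[Exposure mapping]
An \emph{exposure mapping} is a function $h$ from $\lcal^k$ to an arbitrary set. Its
\emph{levels} are its nonempty fibers. We identify a set $\hcal$ of exposure mappings with
the reward family formed by the indicators of their levels.
\end{definition}

Thus $\NAGL(\hcal)$ allows every reward $g_v\circ h_v$ with $h_v\in\hcal$ and $g_v\ge0$.
All rewards in our hard instances for $\hcal$ have this form.

\begin{definition}[Overlap]
For $p\in\scal$ let $\bar f(p)\coloneqq\E_{x\sim p^{\otimes k}}f(x)$. A \emph{design} is a
probability measure $\Pi$ on $\scal$. The \emph{overlap} of $\fcal$ is
\[
\mu(\fcal)\coloneqq\sup_{\Pi}\ \inf_{f\in\fcal}\ \E_{p\sim\Pi}\,\bar f(p).
\]
\end{definition}

\begin{lemma}[Dual form of the overlap]\label{lem:dual}
The supremum is attained, and
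$\mu(\fcal)=\inf_\lambda\max_{p\in\scal}\sum_f\lambda_f\bar f(p)$, where $\lambda$ ranges
over finitely supported rational distributions on $\fcal$. Finite families have positive
overlap, and $\mu(\fcal)$ is the infimum of the overlaps of the finite subfamilies of
$\fcal$.
\end{lemma}

\begin{proof}
This follows from the minimax theorem and compactness; see Appendix~\ref{app:proofs}.
\end{proof}

An instance $I$ of $\CSP(\fcal)$ is a finitely supported rational distribution on
constraints $(f;y_1,\dots,y_k)$, where $f\in\fcal$ and the $y_r$ are variables. The value
of an assignment $x$ is $\E f(x_{y_1},\dots,x_{y_k})$, and $\OPT(I)$ is the largest value.
The instance is \emph{simple} if no constraint repeats a variable. A simple instance is an
open instance of $\NAGL(\fcal)$ on its variable--constraint incidence graph, with zero
reward at the variables. Conversely, every nonzero instance of $\NAGL(\fcal)$ is a simple
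instance of $\CSP(\fcal)$ up to scaling.

A solution of the \emph{basic SDP} \cite{Rag08,RS09} consists of a unit vector
$\mathbf b_0$, a vector $\mathbf b_{y,a}$ for each variable $y$ and label $a$, and a
distribution $\nu_C$ on assignments to the variables of each constraint $C$. For all
variables $y,y'$ of $C$ and all labels $a,a'$, these must satisfy
\[
\langle\mathbf b_{y,a},\mathbf b_{y',a'}\rangle=\Pr_{\nu_C}[x_y=a,\ x_{y'}=a'],
\qquad
\langle\mathbf b_{y,a},\mathbf b_0\rangle=\Pr_{\nu_C}[x_y=a].
\]
The value of the solution is $\E_C\E_{\nu_C}f$.

\begin{theorem}[Raghavendra \cite{Rag08}, combined with \cite{OAI26}]\label{thm:rag}
Let $\fcal$ be a finite reward family over any finite label set. Suppose that a simple
instance of $\CSP(\fcal)$ has an SDP solution of value at least $c$ and has optimum at
most $s$. Then for every $\eta>0$ with $c-\eta>s+\eta$, it is NP-hard to distinguish
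instances of $\CSP(\fcal)$ with optimum at least $c-\eta$ from those with optimum at most
$s+\eta$.
\end{theorem}

\begin{lemma}[Removing repeated variables]\label{lem:simple}
The hard instances in Theorem~\ref{thm:rag} may be taken to be simple.
\end{lemma}

\begin{proof}
We apply the theorem to the multilinear extensions of the rewards and then duplicate
variables; see Appendix~\ref{app:proofs}.
\end{proof}

\section{Computational hardness of NAGL with restricted rewards}\label{sec:hard}

This section treats open instances. We isolate a spectral property of a single reward,
show that it yields an integrality gap for the whole family, and then verify it for
predicates and for anonymous rewards.

\begin{definition}[Diffuse rewards]\label{def:diffuse}
Let $\kappa\ge1$. A distribution $\nu$ on $\lcal^k$ is \emph{$\kappa$-diffuse} if there is
$p\in\scal$ such that, for $x\sim\nu$, the vector
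$z=(\one_{x_1}-p,\dots,\one_{x_k}-p)\in\R^{kL}$ satisfies $\|\E zz^\top\|\le\kappa$. A
reward $f$ is \emph{$\kappa$-diffuse} if $f^{-1}(1)$ supports a $\kappa$-diffuse
distribution.
\end{definition}

The coordinates of $z$ are deliberately not normalized by their variances under $p$. This
keeps the bounds below uniform as $p$ approaches the boundary of the simplex.

\subsection{Hiding a distribution behind fixed pairwise marginals}

We first realize any small perturbation of $\frac12I$ as the covariance of a bounded
random vector. The proof uses Krivine's inversion of the arcsine law \cite{Kri79}.

\begin{lemma}[Bounded vectors with prescribed covariance]\label{lem:sign}
Let $M$ be a symmetric $m\times m$ matrix with $\|M\|\le1/10$. There is a random vector
$s\in[-1,1]^m$ with $\E s=0$ and $\E ss^\top=\frac12I+M$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the diagonal part of $\frac12I+M$. Its diagonal entries lie in
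$[0.4,0.6]$. The matrix $A\coloneqq\Lambda^{-1/2}(\frac12I+M-\Lambda)\Lambda^{-1/2}$ has
zero diagonal, and $\|A\|\le0.2/0.4=1/2$. The $j$th entrywise power of $A$ is a principal
submatrix of $A^{\otimes j}$, so its norm is at most $2^{-j}$. By the power series of the
sine, the matrix $A'$ with entries $\sin(\frac\pi2A_{ij})$ has norm at most
$\sinh(\pi/4)<1$. Hence $I+A'$ is positive definite with unit diagonal.

Let $g$ be a centered Gaussian vector with covariance $I+A'$. For $i\ne j$,
\[
\E[\sgn(g_i)\sgn(g_j)]=\tfrac2\pi\arcsin A'_{ij}=A_{ij}.
\]
Take $s_i\coloneqq\sqrt{\Lambda_{ii}}\,\sgn(g_i)$.
\end{proof}

For $\rho\in[0,1]$, let $Q_\rho$ be the law of a pair of labels that are equal and uniform
with probability $\rho$, and independent and uniform otherwise.

\begin{lemma}[Universal pairwise marginals]\label{lem:hide}
Let $c\coloneqq1/(250L^2\kappa)$ and $\rho\coloneqq10c(L+1)$. For every $k$ and every
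$\kappa$-diffuse distribution $\nu$ on $\lcal^k$, there is a distribution $\hat\nu$ on
$\lcal^k$ such that $\hat\nu\ge c\,\nu$ pointwise, every coordinate is uniform under
$\hat\nu$, and every two distinct coordinates have law $Q_\rho$.
\end{lemma}

\begin{proof}
Let $p$, $x\sim\nu$ and $z=(z_1,\dots,z_k)$ be as in Definition~\ref{def:diffuse}. Put
$B\coloneqq\E zz^\top$, with $L\times L$ blocks $B_{rr'}$. Let $u\in\scal$ be the uniform
distribution, let $\delta\coloneqq p-u$, and let $P\coloneqq I-Luu^\top$ be the projection
onto vectors with coordinate sum zero. Then $\|\delta\|\le1$, $P\delta=\delta$ and
$PB_{rr'}P=B_{rr'}$.

By Lemma~\ref{lem:sign}, there are centered random vectors
$s=(s_1,\dots,s_k)\in[-1,1]^{kL}$ and $t\in[-1,1]^L$ with
\[
\E ss^\top=\tfrac12I-\tfrac1{10\kappa}B,
\qquad
\E tt^\top=\tfrac12I-\tfrac1{10}\delta\delta^\top .
\]
Let $\sigma$ be an independent uniform sign, and put $b\coloneqq c(1+1/L)$. Define
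$w_1,\dots,w_k\in\R^L$ by choosing one row of the following table, independently of
$x,s,t,\sigma$, and using that row for all $r$. The last column is the contribution of the
row to $\E w_rw_{r'}^\top$ for $r\ne r'$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{clll}
\toprule
\text{row}&\text{probability}&w_r&\text{contribution}\\
\midrule
1&c&\delta+z_r&c\,\E(\delta+z_r)(\delta+z_{r'})^\top\\
2&cL&-(\delta+z_r)/L&(c/L)\,\E(\delta+z_r)(\delta+z_{r'})^\top\\
3&4bL^2&\sigma(\delta-z_r)/(2L)&b\,\E(\delta-z_r)(\delta-z_{r'})^\top\\
4&80bL^2\kappa&Ps_r/(2L)&-2bB_{rr'}\\
5&80bL^2&Pt/(2L)&10bP-2b\,\delta\delta^\top\\
6&\text{the remainder}&0&0\\
\bottomrule
\end{array}
\]
Since $1+L\le\frac34L^2$, $b\le\frac32c$ and $\kappa\ge1$, the first five probabilities
sum to at most $cL^2\kappa(\frac34+\frac32\cdot164)<1$. In every row, $w_r$ has coordinate
sum zero and entries at least $-1/L$. Indeed, the entries of $\delta+z_r=\one_{x_r}-u$ lie
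in $[-1/L,1]$, and those of $\delta-z_r$, $Ps_r$ and $Pt$ lie in $[-2,2]$. Hence
$u+w_r\in\scal$.

Given $w_1,\dots,w_k$, draw the $r$th label from $u+w_r$, independently for each $r$. Let
$\hat\nu$ be the resulting law. Row~1 outputs $x$ itself, so $\hat\nu\ge c\,\nu$. The
first moments of rows 1 and 2 cancel, and the other rows are centered. Thus $\E w_r=0$ and
each coordinate is uniform.

In the sum of the first three contributions, the terms linear in $z$ cancel, leaving
$2b(\delta\delta^\top+B_{rr'})$. Adding rows 4 and 5 gives $\E w_rw_{r'}^\top=10bP$. As
$\rho=10bL$, the joint law of coordinates $r\ne r'$ is
\[
uu^\top+10bP=(1-\rho)\,uu^\top+\tfrac{\rho}{L}I,
\]
which is $Q_\rho$.
\end{proof}

\subsection{An integrality gap on the complete instance}

The marginals in Lemma~\ref{lem:hide} depend only on $L$ and $\kappa$. One system of SDP
vectors therefore serves all members of a family.

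\begin{lemma}[Gap for diffuse families]\label{lem:gap}
Suppose that every member of $\fcal$ is $\kappa$-diffuse. Let $\mu\coloneqq\mu(\fcal)$ and
$c\coloneqq1/(250L^2\kappa)$. For every $\eta>0$ with $c-\eta>\mu+\eta$, there is a finite
$\fcal'\subseteq\fcal$ such that it is NP-hard to distinguish simple instances of
$\CSP(\fcal')$ with optimum at least $c-\eta$ from those with optimum at most $\mu+\eta$.
In particular, open $\NAGL(\fcal)$ is NP-hard beyond $250L^2\kappa\mu$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dual}, choose $\lambda$ with
$\max_p\sum_f\lambda_f\bar f(p)\le\mu+\eta/4$. Let $\fcal'$ be its support, let $k$ be the
largest arity in $\fcal'$, and take an integer $K\ge4k^2/\eta$. Consider the instance on
$K$ variables that draws $f\sim\lambda$ and applies it to a uniformly random tuple of
distinct variables.

Fix an assignment, and let $p$ be its empirical label distribution. Sampling at most $k$
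variables with and without replacement differ by at most $k^2/K$ in total variation. The
value of the assignment is therefore at most
$\sum_f\lambda_f\bar f(p)+k^2/K\le\mu+\eta/2$.

To build an SDP solution, draw a uniform label $Z$. Independently for each variable $y$,
let $X_y$ equal $Z$ with probability $\sqrt\rho$ and a fresh uniform label otherwise,
where $\rho$ is as in Lemma~\ref{lem:hide}. Each $X_y$ is uniform, and distinct variables
have joint law $Q_\rho$. In the space of random variables with inner product
$\langle X,Y\rangle=\E XY$, put $\mathbf b_0\coloneqq1$ and
$\mathbf b_{y,a}\coloneqq\one[X_y=a]$.

For $f\in\fcal'$, let $\nu_f$ be a $\kappa$-diffuse distribution on $f^{-1}(1)$. Give each
constraint with reward $f$ the local distribution $\hat\nu_f$ from Lemma~\ref{lem:hide}.
These distributions agree with the vectors, and $\E_{\hat\nu_f}f\ge c$. The SDP value is
thus at least $c$.

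Theorem~\ref{thm:rag} and Lemma~\ref{lem:simple}, with error $\eta/2$, give the first
claim. The second follows by letting $\eta\to0$; it is vacuous if $\mu\ge c$.
\end{proof}

\subsection{Inapproximability for exposure mappings and anonymous rewards}

Write $\ell(\mu)\coloneqq1+\ln(2/\mu)$. At $\mu=0$, we read $\mu\,\ell(\mu)$ and
$\sqrt\mu\,\ell(\mu)$ as $0$.

\begin{lemma}[Predicates are diffuse]\label{lem:pred}
If $f$ is a predicate and $\bar f(p)\ge\mu>0$ for some $p\in\scal$, then $f$ is
$\ell(\mu)$-diffuse.
\end{lemma}

\begin{proof}
Let $\nu$ be $p^{\otimes k}$ conditioned on $f=1$. For a unit vector
$\xi=(\xi_1,\dots,\xi_k)\in\R^{kL}$, put $Y\coloneqq\sum_r\langle\xi_r,\one_{x_r}-p\rangle$.
Under $p^{\otimes k}$, the summands are independent and centered, and the $r$th lies in an
interval of length $\sqrt2\,\|\xi_r\|$. Hoeffding's inequality gives
$\Pr[Y^2\ge y]\le2e^{-y}$. Conditioning multiplies probabilities by at most $1/\mu$, so
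\[
\E_\nu Y^2\le\int_0^\infty\min\{1,\,2e^{-y}/\mu\}\,dy=\ell(\mu).\qedhere
\]
\end{proof}

\begin{theorem}[Hardness for every set of exposure mappings]\label{thm:main}
Let $\fcal$ be any reward family consisting of predicates, for example any set of exposure
mappings, and let $\mu\coloneqq\mu(\fcal)$. Then open $\NAGL(\fcal)$, or equivalently
$\CSP(\fcal)$ on simple instances, is NP-hard beyond $250L^2\mu\,\ell(\mu)$.
\end{theorem}

\begin{proof}
Suppose $\mu>0$. Every $f\in\fcal$ has $\max_p\bar f(p)\ge\mu$, so
Lemmas~\ref{lem:pred} and~\ref{lem:gap} apply with $\kappa=\ell(\mu)$. If $\mu=0$, apply
this case to finite subfamilies. By Lemma~\ref{lem:dual}, their overlaps are positive and
can be made arbitrarily small.
\end{proof}

The next result covers real-valued rewards under any shape restriction, such as concavity
or a Lipschitz condition in the number of treated neighbors.

\begin{theorem}[Hardness for every anonymous family]\label{thm:anon}
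Every anonymous reward is $2$-diffuse. Consequently, if all members of $\fcal$ are
anonymous, then open $\NAGL(\fcal)$ is NP-hard beyond $500L^2\mu(\fcal)$.
\end{theorem}

\begin{proof}
Let $f(x^\star)=1$ and $d\coloneqq k-1$. If $k\le2$, the point mass at $x^\star$ with $p$
uniform has $\|z\|^2\le2$. Otherwise, obtain $x$ by permuting the last $d$ coordinates of
$x^\star$ uniformly at random, and let $p$ be their empirical distribution. Then $f(x)=1$.

The vector $z_1$ is deterministic and $\E z_r=0$ for $r\ge2$, so $\E zz^\top$ splits into
two diagonal blocks. The first has norm $\|z_1\|^2\le2$. For the second, put
$\Gamma\coloneqq\E z_2z_2^\top$, whose norm is at most its trace $1-\|p\|^2$. By symmetry
and $\sum_{r\ge2}z_r=0$, we have $\E z_rz_{r'}^\top=-\Gamma/(d-1)$ for distinct
$r,r'\ge2$. The second block is therefore $\frac d{d-1}(I-\frac1dJ)\otimes\Gamma$, where
$J$ is the $d\times d$ all-ones matrix. Its norm is at most $2$. Now apply
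Lemma~\ref{lem:gap}.
\end{proof}

\section{Algorithm and tightness}\label{sec:alg}

\subsection{Sampling from a grid of label distributions}

The algorithm needs neither the graph nor an optimal design. It only evaluates the total
reward of complete labelings.

\begin{theorem}[Approximation at the overlap]\label{thm:alg}
Let $\fcal$ be any reward family with $\mu\coloneqq\mu(\fcal)>0$, and let
$\varepsilon\in(0,1)$. There is a randomized algorithm for $\NAGL(\fcal)$ that evaluates
$F$ on $(Ln/\varepsilon)^{O(L)}/\mu$ labelings and achieves ratio $(1-\varepsilon)\mu$
with probability at least $1-e^{-n}$. For explicit reward tables, the same ratio is
achievable in deterministic polynomial time.
\end{theorem}

\begin{proof}
Put $m\coloneqq\lceil2Ln/\varepsilon\rceil$. For every $p'\in\scal$ with $mp'$ integral,
draw $\lceil2n/(\varepsilon\mu)\rceil$ labelings from $(p')^{\otimes V}$. Return the best
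labeling drawn.

Let $U$ be the sum of all coefficients in the rewards, so that $0\le F\le U$. Averaging
over an optimal design shows that $\E_{p^{\otimes V}}F\ge\mu U$ for some $p$. Round each
$(m-L)p_a$ up to an integer, increase one entry until the sum is $m$, and divide by $m$.
This gives a grid point $p'\ge(1-L/m)p$. Since $F\ge0$,
\[
\E_{(p')^{\otimes V}}F\ \ge\ (1-L/m)^n\mu U\ \ge\ (1-\varepsilon/2)\mu U .
\]
Each sample from $p'$ therefore has value at least
$(1-\varepsilon)\mu U\ge(1-\varepsilon)\mu\cdot\OPT$ with probability at least
$\varepsilon\mu/2$. All of them fail with probability at most $e^{-n}$. For explicit
tables, replace sampling by the method of conditional expectations.
\end{proof}

\subsection{Explicit ratios and tightness}

By Theorems~\ref{thm:anon} and~\ref{thm:alg}, the optimal ratio of an anonymous family on
open instances is its overlap, up to a constant depending only on $L$. Here are three
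examples. For binary labels, $|x|$ denotes the number of ones in $x$.

\begin{corollary}[Count-based exposure mappings]\label{cor:examples}
Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the best ratio achievable in randomized
polynomial time on open instances is as follows, with implied constants depending only on
$L$.
\begin{enumerate}
\item For the label histogram, with all arities $k\le d$, it is $\Theta(d^{1-L})$.
\item For binary labels and the capped count $\min\{|x|,t\}$, with all arities $k\le d$
and $2\le t\le d$, it is $\Theta\bigl(1/(t\ln(2d/t))\bigr)$.
\item For binary labels and the binned fraction $\lfloor m|x|/(k+1)\rfloor$, with $m$ bins
and all arities $k$, it is $\Theta(1/m)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The three overlaps are computed in Appendix~\ref{app:proofs}.
\end{proof}

The case $t=2$ contains \textsc{Unique Coverage}, whose ratio $\Theta(1/\log d)$ was
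already known \cite{DFHS08,GL17b}.

\begin{remark}[The logarithm is necessary]
The identity mapping on $\{0,1\}^k$ has overlap $\mu=2^{-k}$, and its problem is Boolean
Max-$k$-CSP. This admits ratio $\Omega(k/2^k)=\Omega(\mu\log(1/\mu))$ \cite{CMM09}. Hence
the dependence on $\mu$ in Theorem~\ref{thm:main} is optimal up to a constant.
\end{remark}

\begin{remark}[Why some structure is needed]\label{rem:quad}
The dichotomy fails for arbitrary real-valued families. With labels $\pm1$, consider the
rewards $\langle s,x\rangle^2/k^2$ for $s\in\{\pm1\}^k$ and $k\ge1$. Their average over
$s$ equals $1/k$ at every $x$, so the overlap is $0$. Yet $F$ is a positive semidefinite
quadratic form, and every ratio below $2/\pi$ is achievable \cite{Nes98}.
\end{remark}

\section{Own-label dependence under directed interference}\label{sec:rooted}

In a rooted instance, each vertex is the first argument of at most one reward, so its
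label can be tailored to that reward. We limit this freedom by arranging copies of the
variables in layers. A label that is used often in one layer becomes visible to all later
layers.

\begin{lemma}[Layering]\label{lem:layer}
Fix a finite reward family $\fcal$ and an integer $R\ge1$. From a simple instance $I$ of
$\CSP(\fcal)$, one can construct in polynomial time a rooted instance $I'$ of
$\NAGL(\fcal)$ with
\[
\OPT(I)\ \le\ \OPT(I')\ \le\ 2\sqrt{L\cdot\OPT(I)}+L/R .
\]
\end{lemma}

\begin{proof}
Let $w_C$ be the probability of constraint $C$. Let $W_y$ be the total probability of the
constraints whose first variable is $y$, so $\sum_yW_y=1$. We build layers $0,\dots,R$.
Each vertex is a copy of a variable, and with layer $b$ we define a distribution
$\tau_{b,y}$ on copies of $y$.

Layer $0$ has one copy of each variable $y$, with zero reward, and $\tau_{0,y}$ is the
point mass on it. For $b\ge1$, put
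$\bar\tau_{b,y}\coloneqq\frac1b\sum_{b'<b}\tau_{b',y}$. For every constraint
$C=(f;y_1,\dots,y_k)$ and every tuple $(v_2,\dots,v_k)$ with $v_r$ in the support of
$\bar\tau_{b,y_r}$, add a new copy $v$ of $y_1$ to layer $b$. Join it to $v_2,\dots,v_k$,
and set
\[
D(v)\coloneqq(v,v_2,\dots,v_k),\qquad
\omega_v\coloneqq w_C\prod_{r=2}^k\bar\tau_{b,y_r}(v_r),\qquad
f_v\coloneqq\frac{\omega_v}{R}\,f .
\]
The copies of $y$ in layer $b$ have total weight $W_y$. Define
$\tau_{b,y}(v)\coloneqq\omega_v/W_y$ on them, or $\tau_{b,y}\coloneqq\tau_{0,y}$ if
$W_y=0$. The construction is polynomial because $R$ and the arities are bounded. Giving
every copy the label of its variable shows that $\OPT(I')\ge\OPT(I)$.

Now fix a labeling $x$ of $I'$ and a threshold $\theta>0$. Let $q_{b,y}$ and $p_{b,y}$ be
the laws of $x_v$ for $v\sim\tau_{b,y}$ and $v\sim\bar\tau_{b,y}$, respectively. Call a
copy $v$ of $y$ in layer $b\ge1$ \emph{rare} if $p_{b,y}(x_v)<\theta$.

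For a variable $y$ and a label $a$, let $b^\star\le R$ be the last layer with
$p_{b^\star,y}(a)<\theta$, if there is one. Then
\[
\sum_{b=1}^{b^\star}q_{b,y}(a)\ \le\ b^\star p_{b^\star,y}(a)+1\ \le\ \theta R+1 .
\]
The rare copies of $y$ with label $a$ thus earn at most $W_y(\theta+1/R)$. All rare
vertices together earn at most $L\theta+L/R$.

If $v$ is a vertex of layer $b$ that is not rare, then
\[
f(x_v,x_{v_2},\dots,x_{v_k})\ \le\ \frac1\theta\sum_{a\in\lcal}p_{b,y_1}(a)\,
f(a,x_{v_2},\dots,x_{v_k}).
\]
Sum the right side over all of layer $b$ with weights $\omega_v$. Since $I$ is simple, the
result is $1/\theta$ times the expected value of $I$ when each variable $y$ is labeled
independently according to $p_{b,y}$. This is at most $\OPT(I)/\theta$. Averaging over the
$R$ layers gives
\[
F(x)\le L\theta+L/R+\OPT(I)/\theta .
\]
Choose $\theta\coloneqq\sqrt{\OPT(I)/L}$.
\end{proof}

\begin{theorem}[Hardness of rooted instances]\label{thm:rooted}
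Let $\mu\coloneqq\mu(\fcal)$. If $\fcal$ consists of predicates, then rooted
$\NAGL(\fcal)$ is NP-hard beyond $500L^{5/2}\sqrt\mu\,\ell(\mu)$. If $\fcal$ consists of
anonymous rewards, it is NP-hard beyond $1000L^{5/2}\sqrt\mu$.
\end{theorem}

\begin{proof}
Compose Lemmas~\ref{lem:gap} and~\ref{lem:layer}, with $\eta\to0$ and $R\to\infty$. For a
$\kappa$-diffuse family, this gives hardness beyond
$2\sqrt{L\mu}/c=500L^{5/2}\kappa\sqrt\mu$. Take $\kappa=\ell(\mu)$ for predicates and
$\kappa=2$ for anonymous rewards. For predicates with $\mu=0$, pass to finite subfamilies
as in Theorem~\ref{thm:main}.
\end{proof}

\section{Closed neighborhoods and monotone exposure mappings}\label{sec:closed}

In the previous section a vertex ignored its neighbors in later layers. We now require
every list to be the entire closed neighborhood. Let $\lcal=\{0,1\}$. An exposure mapping
$h:\{0,1\}^d\to\R^j$ is \emph{monotone} if $y\le y'$ implies $h(y)\le h(y')$
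coordinatewise. This includes counts, thresholds, nonnegatively weighted sums, and vectors
of such statistics.

For a set $\hcal$ of mappings, let $\hcal^+$ consist of the mappings
$(a,y)\mapsto(a,h(y))$ with $h\in\hcal$. Closed $\NAGL(\hcal^+)$ allows the rewards
$g_v(x_v,h_v(x_{N(v)}))$ customary in the interference literature. Since $g_v$ may ignore
$x_v$, it contains open $\NAGL(\hcal)$.

Identify $\{0,1\}^d$ with the subsets of $[d]\coloneqq\{1,\dots,d\}$, and write $\Pr_p(A)$
for the probability of $A\subseteq\{0,1\}^d$ when the bits are independent with mean $p$.
A \emph{down-set} is a family closed under taking subsets. Let $\iota(H)$ be the
independence number of a graph $H$. The next lemma extends the independent-set reduction
of \cite{SETK26} to every down-set with a low enough threshold.

\begin{lemma}[Down-sets encode independent sets]\label{lem:mis}
Fix an integer $q\ge2$ and a nonempty down-set $A\subseteq\{0,1\}^d$ with
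$\Pr_{1/(2q^2)}(A)\le8^{-2q}/q$. There is a constant $M$ with the following property. From
a graph $H$ of maximum degree less than $q$, one can construct in polynomial time a closed
instance whose nonzero rewards are $\one[x_v=1\text{ and }x_{N(v)}\in A]$, and for which
\[
M\iota(H)\le\OPT\le2M\iota(H).
\]
\end{lemma}

\begin{proof}
\emph{Partitioning the arguments.} Assign each element of $[d]$ independently to a uniform
part among $J_1,\dots,J_q$. Let $\beta_i$ be the probability that a random subset of
$J_i$, containing each element with probability $1/(2q)$, belongs to $A$. Then
$\E\sum_i\beta_i=q\Pr_{1/(2q^2)}(A)\le8^{-2q}$. Fix a partition with $\beta_i\le8^{-2q}$
for all $i$.

\emph{An edge gadget.} Let $M$ be a large multiple of $2q$. We claim that for each $i$
there are permutations $\sigma_r$ of $[M]$, for $r\in J_i$, such that:
\begin{enumerate}
\item[(a)] for every $t\in[M]$, the values $\sigma_r(t)$ with $r\in J_i$ are distinct;
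\item[(b)] for all $S,T\subseteq[M]$ with $|S|\ge M/q$ and $|T|=M/(2q)$, some $t\in T$
satisfies $\{r\in J_i:\sigma_r(t)\in S\}\notin A$.
\end{enumerate}
Choose the permutations independently and uniformly. By the asymptotic count of Latin
rectangles \cite{EK46}, the probability of (a) tends to $\exp(-\binom{|J_i|}2)>0$ as
$M\to\infty$.

For fixed $S$ and $T$, reveal the values $\sigma_r(t)$, $(r,t)\in J_i\times T$, one at a
time. Each lies in $S$ with conditional probability at least $(|S|-|T|)/M\ge1/(2q)$. Their
indicators therefore dominate independent bits of mean $1/(2q)$. As $A$ is a down-set, the
pair $(S,T)$ violates (b) with probability at most $\beta_i^{|T|}\le8^{-M}$. There are at
most $4^M$ pairs, so (b) fails with probability at most $2^{-M}$. This proves the claim.
The permutations do not depend on $H$.

\emph{The instance.} Properly color the edges of $H$ with $q$ colors by Vizing's theorem,
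and orient them arbitrarily. Replace each vertex $y$ by the cloud $\{y\}\times[M]$. For an
edge $y\to y'$ of color $i$, join $(y,t)$ to $(y',\sigma_r(t))$ for all $t\in[M]$ and
$r\in J_i$. Each endpoint of this new edge is the $r$th neighbor of the other. By (a) there
are no parallel edges, and by the coloring no position is filled twice. Fill each
remaining position with a new leaf of zero reward. Every cloud vertex now has exactly $d$
neighbors and receives the stated reward.

\emph{The optimum.} Give label $1$ exactly to the clouds of an independent set. Since
$\emptyset\in A$, this shows $\OPT\ge M\iota(H)$.

Conversely, fix a labeling, and call $y$ \emph{heavy} if at least $M/q$ vertices of its
cloud earn reward $1$. Suppose that both ends of an edge $y\to y'$ are heavy. Apply (b)
with $S$ the rewarded vertices of $y'$, which all have label $1$, and with $T$ a set of
$M/(2q)$ rewarded vertices of $y$. For some vertex of $T$, the positions of its neighbors
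with label $1$ contain a set outside $A$. Since $A$ is a down-set, this vertex is not
rewarded, a contradiction.

The heavy vertices thus form an independent set. Using $\iota(H)\ge|V(H)|/q$, we obtain
$F(x)\le M\iota(H)+M|V(H)|/q\le2M\iota(H)$.
\end{proof}

We also use a theorem of Alon, Feige, Wigderson and Zuckerman \cite{AFWZ95}: there is
$\gamma_0>0$ such that, for every sufficiently large constant $\Delta$, it is NP-hard to
approximate $\iota(H)$ within a factor $\Delta^{\gamma_0}$ on graphs of maximum degree at
most $\Delta$.

\begin{theorem}[Hardness on closed neighborhoods]\label{thm:closed}
There are absolute constants $C,\gamma>0$ such that, for every set $\hcal$ of monotone
exposure mappings on binary labels, closed $\NAGL(\hcal^+)$ is NP-hard beyond
$C\mu^\gamma$, where $\mu\coloneqq\mu(\hcal^+)$.
\end{theorem}

\begin{proof}
The case $\mu=0$ follows from the case $\mu>0$ by passing to finite subsets of $\hcal$. By
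taking $C$ large, we may also assume that $\mu$ is below any fixed absolute constant. Put
$\mu_0\coloneqq\mu(\hcal)$. If $\mu_0\le\mu^{1/4}$, then Theorem~\ref{thm:main} for
$\hcal$ gives hardness beyond $1000\mu_0\ell(\mu_0)=O(\mu^{1/8})$. So assume
$\mu_0>\mu^{1/4}$, and set
\[
q\coloneqq\lfloor\mu^{-1/7}\rfloor,\qquad
m\coloneqq\lceil10q/\mu_0\rceil,\qquad
\eta\coloneqq\frac1{2q^2m}\ \ge\ \frac{\mu_0}{22q^3}.
\]
For $h\in\hcal$, let $A_0(h)$ and $A_1(h)$ be the levels containing the all-zeros and the
all-ones vector. By monotonicity, $A_0(h)$ is a down-set and $A_1(h)$ is closed under
taking supersets. Suppose that every $h\in\hcal$ satisfies
\begin{equation}\label{eq:ends}
\Pr\nolimits_\eta(A_0(h))\ge1-\mu_0/2
\qquad\text{and}\qquad
\Pr\nolimits_{1-\eta}(A_1(h))\ge1-\mu_0/2 .
\end{equation}
Then raising any $p<\eta$ to $\eta$ lowers the probability of each level by at most
$\mu_0/2$. For $A_0(h)$ this is immediate. Every other level $A$ of $h$ has
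$\Pr_p(A)\le1-\Pr_p(A_0(h))\le\mu_0/2$ to begin with. The same argument applies to
lowering $p>1-\eta$ to $1-\eta$.

Take an optimal design for $\hcal$, and move each $p$ to the nearest point of
$[\eta,1-\eta]$. Every level of $\hcal$ keeps probability at least $\mu_0/2$. Given $p$,
the vertex's own label is independent of its neighbors and takes each value with
probability at least $\eta$. Hence
\[
\mu\ \ge\ \frac{\eta\mu_0}2\ \ge\ \frac{\mu_0^2}{44q^3}\ \ge\ \frac{\mu^{13/14}}{44},
\]
which is false for small $\mu$.

So \eqref{eq:ends} fails for some $h$. After exchanging the two labels if necessary, $h$
has a level $A$ that is a down-set with $\Pr_\eta(A)<1-\mu_0/2$. The union of $m$
independent random sets of density $\eta$ has density at most $m\eta=1/(2q^2)$, and it
belongs to $A$ only if all $m$ sets do. Therefore
\[
\Pr\nolimits_{1/(2q^2)}(A)\ \le\ (1-\mu_0/2)^m\ \le\ e^{-5q}\ \le\ 8^{-2q}/q .
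\]
The set $\{1\}\times A$ is a level of $\hcal^+$. By Lemma~\ref{lem:mis}, ratio $\alpha$
for closed $\NAGL(\hcal^+)$ determines $\iota(H)$ within a factor $2/\alpha$ on graphs of
maximum degree at most $q-1$. The problem is thus NP-hard beyond
$2(q-1)^{-\gamma_0}=O(\mu^{\gamma_0/7})$.
\end{proof}

Combining the hardness theorems with Theorem~\ref{thm:alg} gives the classification.

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Each of the following problems has a
randomized polynomial-time constant-factor approximation if and only if its reward family
has positive overlap:
\begin{enumerate}
\item open or rooted $\NAGL(\fcal)$, where $\fcal$ consists of predicates;
\item open or rooted $\NAGL(\fcal)$, where $\fcal$ consists of anonymous rewards;
\item closed $\NAGL(\hcal^+)$, where $\hcal$ consists of monotone mappings on binary
labels.
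\end{enumerate}
For explicit tables and deterministic algorithms, the same holds assuming
$\mathsf P\ne\mathsf{NP}$.
\end{corollary}

For example, let a vertex of degree $d$ be exposed when at least $t_d\in[d]$ of its
neighbors are treated, and let its reward be any nonnegative function of its treatment and
exposure. The closed problem then has a constant-factor approximation exactly when
\[
\vartheta\coloneqq\inf_d\ \min\{t_d,\ d+1-t_d\}/d>0 .
\]
Indeed, if $\vartheta>0$, the design uniform on $\{\vartheta/2,1-\vartheta/2\}$ shows by
Markov's inequality that the overlap is at least $\vartheta/8$. Conversely, for every $p$,
the probability that a vertex is treated and has fewer than $t_d$ treated neighbors is at
most $t_d/(d+1)$, by exchangeability of the $d+1$ labels. Likewise, it is untreated and
exposed with probability at most $(d+1-t_d)/(d+1)$. So the overlap is at most $\vartheta$.

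\section{Conclusion and open problems}

We related the approximability of NAGL on general graphs to the overlap of the reward
family. For rewards that depend only on neighbors, the overlap determines the optimal
ratio up to a logarithmic factor for every set of exposure mappings, and up to a constant
for every anonymous family. With own-label dependence, it determines the ratio up to a
polynomial for rooted instances, and for closed instances with monotone binary mappings.

Several questions remain. We do not know whether the square root in
Theorem~\ref{thm:rooted} is necessary. We have not classified closed instances with
nonmonotone mappings or more than two labels; for $\hcal^+$ we then have only the hardness
inherited from $\hcal$. The factor $L^2$ in Theorem~\ref{thm:main} may not be optimal,
although a factor $\Omega(L/\log L)$ is forced by the algorithm of \cite{MM12}. Finally,
Remark~\ref{rem:quad} shows that a classification of all real-valued families must account
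for semidefinite rounding as well as sampling.

\begin{thebibliography}{99}\small

\bibitem{AAMW24} A.~Agarwal, A.~Agarwal, L.~Masoero, and J.~Whitehouse. Multi-armed
bandits with network interference. In \emph{NeurIPS}, 2024.

\bibitem{AFWZ95} N.~Alon, U.~Feige, A.~Wigderson, and D.~Zuckerman. Derandomized graph
products. \emph{Computational Complexity}, 5:60--75, 1995.

\bibitem{AS17} P.~M. Aronow and C.~Samii. Estimating average causal effects under general
interference, with application to a social network experiment. \emph{Ann.\ Appl.\ Stat.},
11(4):1912--1947, 2017.

\bibitem{AH13} P.~Austrin and J.~H{\aa}stad. On the usefulness of predicates. \emph{ACM
Trans.\ Comput.\ Theory}, 5(1), 2013. arXiv:1204.5662.

\bibitem{AM09} P.~Austrin and E.~Mossel. Approximation resistant predicates from pairwise
independence. \emph{Computational Complexity}, 18(2):249--271, 2009.

\bibitem{Bak26} A.~Bakshi. On the approximability of Boolean Max-$k$-CSP.
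arXiv:2608.05331, 2026.

\bibitem{BGMT12} S.~Benabbas, K.~Georgiou, A.~Magen, and M.~Tulsiani. SDP gaps from
pairwise independence. \emph{Theory of Computing}, 8:269--289, 2012.

\bibitem{Cha16} S.~O. Chan. Approximation resistance from pairwise-independent subgroups.
\emph{J.~ACM}, 63(3), 2016.

\bibitem{CMM09} M.~Charikar, K.~Makarychev, and Y.~Makarychev. Near-optimal algorithms for
maximum constraint satisfaction problems. \emph{ACM Trans.\ Algorithms}, 5(3), 2009.

\bibitem{CGSV21} C.-N. Chou, A.~Golovnev, M.~Sudan, and S.~Velusamy. Sketching
approximability of all finite CSPs. arXiv:2105.01161, 2021.

\bibitem{DFHS08} E.~D. Demaine, U.~Feige, M.~Hajiaghayi, and M.~R. Salavatipour.
Combination can be hard: Approximability of the unique coverage problem. \emph{SIAM J.\
Comput.}, 38(4):1464--1483, 2008.

\bibitem{EK46} P.~Erd\H{o}s and I.~Kaplansky. The asymptotic number of Latin rectangles.
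\emph{Amer.\ J.\ Math.}, 68:230--236, 1946.

\bibitem{GL22} S.~Ghoshal and E.~Lee. A characterization of approximability for biased
CSPs. In \emph{STOC}, 2022. arXiv:2201.04617.

\bibitem{GLV25} A.~Gleich, E.~Laber, and A.~Volfovsky. Scalable policy maximization under
network interference. arXiv:2505.18118, 2025.

\bibitem{GL17a} V.~Guruswami and E.~Lee. Towards a characterization of approximation
resistance for symmetric CSPs. \emph{Theory of Computing}, 13(3):1--24, 2017.

\bibitem{GL17b} V.~Guruswami and E.~Lee. Nearly optimal NP-hardness of unique coverage.
\emph{SIAM J.\ Comput.}, 46(3), 2017.

\bibitem{HH08} M.~G. Hudgens and M.~E. Halloran. Toward causal inference with
interference. \emph{J.\ Amer.\ Statist.\ Assoc.}, 103:832--842, 2008.

\bibitem{JSK25} F.~Jamshidi, M.~Shahverdikondori, and N.~Kiyavash. Graph-dependent regret
bounds in multi-armed bandits with interference. arXiv:2503.07555, 2025.

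\bibitem{Kho02} S.~Khot. On the power of unique 2-prover 1-round games. In \emph{STOC},
2002.

\bibitem{KTW14} S.~Khot, M.~Tulsiani, and P.~Worah. A characterization of strong
approximation resistance. In \emph{STOC}, 2014. arXiv:1305.5500.

\bibitem{Kri79} J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur
les sph\`eres. \emph{Adv.\ Math.}, 31:16--30, 1979.

\bibitem{MM12} K.~Makarychev and Y.~Makarychev. Approximation algorithm for non-Boolean
MAX $k$-CSP. arXiv:1206.3603, 2012.

\bibitem{Mak26} Y.~Makarychev. Sharp analysis of Gaussian rounding for Boolean Max
$k$-CSP. arXiv:2608.07800, 2026.

\bibitem{Man13} C.~F. Manski. Identification of treatment response with social
interactions. \emph{Econometrics J.}, 16(1):S1--S23, 2013.

\bibitem{Nes98} Yu.~Nesterov. Semidefinite relaxation and nonconvex quadratic
optimization. \emph{Optim.\ Methods Softw.}, 9:141--160, 1998.

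\bibitem{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University
Press, 2014.

\bibitem{OZ18} R.~O'Donnell and Y.~Zhao. On closeness to $k$-wise uniformity. In
\emph{RANDOM}, 2018. arXiv:1806.03569.

\bibitem{OAI26} OpenAI. The Unique Games Theorem. Preprint, September 23, 2026.
\url{https://github.com/openai/math}.

\bibitem{Rag08} P.~Raghavendra. Optimal algorithms and inapproximability results for every
CSP? In \emph{STOC}, 2008.

\bibitem{RS09} P.~Raghavendra and D.~Steurer. How to round any CSP. In \emph{FOCS}, 2009.

\bibitem{SETK26} M.~Shahverdikondori, S.~Elahi, P.~Thiran, and N.~Kiyavash.
Neighborhood-aware graph labeling problem. arXiv:2602.08098, 2026.

\bibitem{Viv19} D.~Viviano. Policy targeting under network interference.
arXiv:1906.10258, 2019.

\end{thebibliography}

\appendix

\section{Further discussion on related work}\label{app:related}

\paragraph{Optimization under interference.}
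For nonnegative rewards, \cite{SETK26} obtains ratio $1/(\Delta^2+1)$ on graphs of maximum
degree $\Delta$, and an approximation scheme on planar graphs of bounded degree. These
results are compatible with ours, because the degrees in our hard instances are not
bounded by the arities of the rewards. The same paper treats monotone submodular rewards
under a budget. Other work on choosing treatments under interference includes
\cite{Viv19,GLV25}. We do not consider budgets; see \cite{GL22} for a classification of
Boolean predicates of fixed arity under a cardinality constraint.

\paragraph{Approximation resistance.}
For a finite language, the dual form of the overlap is the familiar ratio of the trivial
algorithm; see, e.g., \cite{CGSV21}. A long line of work asks when this ratio is
\emph{exactly} optimal \cite{AM09,AH13,KTW14,Cha16,GL17a}. Theorem~\ref{thm:main} bounds
how far from optimal it can ever be. Bounds of the correct order were known for particular
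languages, notably Boolean Max-$k$-CSP \cite{CMM09,AM09,Cha16,Bak26,Mak26} and
\textsc{Unique Coverage} \cite{DFHS08,GL17b}.

\paragraph{Pairwise marginals.}
The closest earlier work is by Austrin and H{\aa}stad \cite{AH13}. They proved Unique
Games hardness for a Boolean predicate without negations whose accepting set supports a
distribution with identical, nonnegatively correlated pairwise marginals. The law $Q_\rho$
is of this kind. Obtaining SDP gaps from such marginals is also an established idea
\cite{BGMT12}.

O'Donnell and Zhao \cite{OZ18} correct the low-order moments of a distribution on the
Boolean cube by mixing it with a second distribution. For Boolean languages closed under
negating variables, the bound $O(\mu\log(2/\mu))$ can be assembled from their proof, the
level-two inequality \cite{OD14} and the reduction of \cite{AM09}. That argument measures
every predicate under the uniform distribution. Without negations, a predicate can have
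exponentially small uniform measure and constant measure under another $p$.
Lemma~\ref{lem:hide} handles arbitrary $p$ with no dependence on the arity, and produces
the same marginals for all $p$. This is what allows predicates that need different biases
to be played against one another.

\section{Omitted proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:dual}}

Let $\mu^*$ be the infimum in the statement. By continuity, it is unchanged if $\lambda$
may be irrational. For every design $\Pi$ and every $\lambda$,
\[
\inf_f\E_\Pi\bar f\ \le\ \E_\Pi\sum_f\lambda_f\bar f\ \le\ \max_p\sum_f\lambda_f\bar f(p),
\]
so $\mu(\fcal)\le\mu^*$.

The designs form a weakly compact convex set, and each $\bar f$ is continuous. Hence each
set $K_f\coloneqq\{\Pi:\E_\Pi\bar f\ge\mu^*\}$ is closed. By the minimax theorem, any
finitely many of these sets intersect. By compactness, all of them intersect. A common
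point attains $\mu(\fcal)=\mu^*$.

The dual formula shows that $\mu(\fcal)$ is the infimum over finite subfamilies. Finally,
the uniform distribution $p$ gives $\bar f(p)\ge L^{-k}$ for every $f$ of arity $k$, so
finite families have positive overlap. \qed

\subsection{Proof of Lemma~\ref{lem:simple}}

Let $k$ bound the arities, and take an integer $m\ge2k^2/\eta$. Let $\Omega$ be the set of
$p\in\scal$ with $mp$ integral. For $f\in\fcal$ of arity $j$, define a reward over the
label set $\Omega$ by
\[
\tilde f(p_1,\dots,p_j)\coloneqq\E_{x\sim p_1\otimes\dots\otimes p_j}f(x).
\]
Replace each $f$ by $\tilde f$ in the given gap instance. The SDP value does not decrease,
because $\Omega$ contains the point masses. The optimum does not increase: the instance is
simple, so the value of an $\Omega$-assignment equals the expected value of its
independent rounding. Theorem~\ref{thm:rag} with error $\eta/2$ gives hard instances over
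$\Omega$.

In such an instance, replace each variable by $m$ copies with labels in $\lcal$. Replace
$\tilde f$ by $f$, and let each occurrence of a variable choose one of its copies
uniformly and independently. The value of a labeling of the copies equals the value of the
$\Omega$-assignment given by its empirical distributions. Every $\Omega$-assignment arises
in this way, so the optimum is unchanged.

A constraint now repeats a copy with probability at most $k^2/m\le\eta/2$. Conditioning on
no repetition yields a simple instance and changes every value by at most $\eta/2$. \qed

\subsection{Proof of Corollary~\ref{cor:examples}}

All three families are anonymous, so it suffices to estimate their overlaps.

\paragraph{Histograms.}
If $p$ is uniform on $\scal$, then all $\binom{k+L-1}{L-1}$ histograms of $k$ labels are
equally likely. No design can give every histogram of $d$ labels a larger probability.
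Hence $\mu=\binom{d+L-1}{L-1}^{-1}$.

\paragraph{Capped counts.}
There are $t+1$ levels at arity $d$, so $\mu\le1/(t+1)$. Put $j\coloneqq t-1$, and give
the level $\{|x|=j\}$ of arity $k$ weight $1/k$, for $j\le k\le d$. For every $p$,
\[
\sum_{k=j}^d\frac1k\binom kjp^j(1-p)^{k-j}
=\frac1j\sum_{k=j}^d\binom{k-1}{j-1}p^j(1-p)^{k-j}\le\frac1j,
\]
since the last sum is the probability that the $j$th success occurs within $d$ trials. The
weights sum to at least $\ln((d+1)/j)$. By Lemma~\ref{lem:dual},
$\mu\le1/(j\ln((d+1)/j))$. Together, the two bounds give $\mu=O(1/(t\ln(2d/t)))$.

For the lower bound, draw $p\in[0,1]$ with density $1/(Z\max\{p,t/d\})$, where
$Z\coloneqq1+\ln(d/t)$. Let $k\le d$ and $0\le i\le\min\{t,k\}$. Let $Y$ have the beta
distribution with parameters $(i+1,k-i+1)$, so that $\E Y=(i+1)/(k+2)$. By Jensen's
inequality,
\[
\Pr[\,|x|=i\,]=\frac1{Z(k+1)}\,\E\frac1{\max\{Y,t/d\}}
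\ \ge\ \frac1{Z(k+1)(\E Y+t/d)}\ \ge\ \frac1{Z(3t+1)} .
\]
Every level contains such an event, so $\mu=\Omega(1/(t\ln(2d/t)))$.

\paragraph{Binned fractions.}
For large $k$ there are $m$ levels, so $\mu\le1/m$. If $p$ is uniform on $[0,1]$, then
$|x|$ is uniform on $\{0,\dots,k\}$. Every nonempty bin contains at least
$\max\{1,\lfloor(k+1)/m\rfloor\}\ge(k+1)/(2m)$ of these values. Hence $\mu\ge1/(2m)$. \qed

\end{document}
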